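# Decision Lists and Their Extensions: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of listing, without repetition, all Boolean functions that extend a given partially defined Boolean function (pdBf) and are represented by a decision list. Eiter, Ibaraki and Makino solved this problem with polynomial delay for 1-decision lists, and expected that no generalization to larger terms exists. We show that polynomial delay is achievable for 2-decision lists, and more generally whenever the admissible terms have bounded size and are closed under consensus. In particular, teaching sequences for these classes are recognizable in polynomial time. For every term size $k\ge 3$, in contrast, deciding whether a pdBf has a unique extension is co-NP-complete. This holds even for Horn terms, where equivalence of lists is easy to test. Together, these results classify all decision list classes defined by bounds on the number of literals and of negative literals in a term.

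**Keywords**: Decision lists, extension problem, teaching sequence, consensus, polynomial delay enumeration, co-NP-completeness

## 1 Introduction

A decision list is a sequence of items $(t_1,b_1),\dots,(t_d,b_d)$, where each $t_i$ is a conjunction of literals and each $b_i$ is 0 or 1. On an input vector, it returns the value attached to the first true term. Rivest [18] showed that if the terms have at most $k$ literals, for constant $k$, then a list consistent with given examples can be found greedily whenever one exists.

The greedy algorithm returns one explanation of the data. It does not tell us whether there are others, or what they are. If we view the examples as a pdBf, the explanations are its *extensions*, and we are asking for a test of uniqueness and for an enumeration algorithm. In learning theory, a sample with a unique extension is called a *teaching sequence* [1, 8]. Both questions concern functions rather than lists, and one function may have exponentially many lists.

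Eiter, Ibaraki and Makino [7] settled both questions for $k=1$. They enumerate all extensions with polynomial delay, using the fact that the list of a function is unique up to simple rearrangements. They left the case $k>1$ open and, pointing to the role of consensus, expected a negative answer. Monotone lists, which were studied in [10], are an easy special case, because such a list is determined by its values on the vectors with at most $2k$ ones (see, e.g., [16]). No small test set of this kind exists once negative literals are allowed, since every minterm is then a 1-decision list.

In this paper, we resolve the problem for every $k$. Let $\mathcal C^{q}_{k\text{-}DL}$ be the class of functions represented by lists whose terms have at most $k$ literals, at most $q$ of them negative. Our results are the following.

- The extensions of a pdBf in the class of 2-decision lists can be enumerated with polynomial delay. The same holds for lists over any set of terms of bounded size that is closed under consensus (Theorem 4.1).

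- For $k\ge3$ and $q\ge1$, the unique extension problem for $\mathcal C^{q}_{k\text{-}DL}$ is co-NP-complete (Theorem 5.1). Hence, unless P = NP, the extensions in $\mathcal C^{q}_{k\text{-}DL}$ can be enumerated efficiently *if and only if* its terms are closed under consensus.

- For every fixed $k$, the shortest teaching sequence of a $k$-decision list has length $O(n^{2k}\log n)$ on average over all functions in the class (Theorem 3.5). For $k=2$, a teaching sequence within a factor $O(n^2)$ of the shortest can be constructed in time polynomial in $n$ and the shortest length (Corollary 4.6).

Polynomial bounds on the average length were known for threshold functions [1] and for DNFs with few terms [15]. For arbitrary classes, the average can be as large as the square root of the number of functions [14].

The dividing line in our classification is not that of satisfiability. Equivalence of two lists with Horn terms reduces to Horn satisfiability, and yet these lists are on the hard side. This also distinguishes our problem from inverse satisfiability, which Kavvadias and Sideri [13] showed to be co-NP-complete for 3-CNFs but polynomial for Horn clauses of bounded size.

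Our algorithm traverses a graph on the solutions, a standard approach to enumeration (cf. [12, 3]). The obstacle is that a function may have exponentially many neighbors, so the algorithm can examine only a few of them. We prove by an extremal argument that the others are reached by detours. Unlike the algorithm of [7], ours stores the solutions found so far, and the degree of its polynomial is large.

Section 2 fixes notation. Section 3 develops the neighborhood structure for arbitrary sets of terms. Section 4 contains the enumeration algorithm, and Section 5 the hardness result. Section 6 lists open problems.

## 2 Preliminaries

We mostly follow the notation of [7]. A *term* is a conjunction of literals on distinct variables from $x_1,\dots,x_n$, and $\top$ is the empty term. We write $T(t)$ for the set of vectors in $\{0,1\}^n$ satisfying $t$, and $P(t)$ for the set of variables occurring positively in $t$. A term $t$ *meets* a set $R$ of vectors if $T(t)\cap R\neq\emptyset$. For a set $\mathcal U$ of terms, $R(\mathcal U)$ is the set of vectors that satisfy no term of $\mathcal U$. For functions $f$ and $g$, we put $\Delta(f,g)=\{v\mid f(v)\ne g(v)\}$.

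Throughout, $\mathcal A$ is a set of $m$ terms with $\top\in\mathcal A$. An *item* is a pair $(t,b)$ with $t\in\mathcal A$ and $b\in\{0,1\}$. A *decision list over* $\mathcal A$ is a sequence of items whose last term is $\top$. The class of functions represented by such lists is $\mathcal C_{DL}(\mathcal A)$.

Let $\mathcal A_{k,q}$ consist of the terms with at most $k$ literals, at most $q$ of them negative. Thus $\mathcal C^q_{k\text{-}DL}=\mathcal C_{DL}(\mathcal A_{k,q})$. The cases $q=0$, $q=1$ and $q=k$ give the *monotone*, *Horn* and unrestricted $k$-decision lists. The last class is also written $\mathcal C_{k\text{-}DL}$.

A *pdBf* is a pair $(T,F)$ of disjoint, explicitly listed sets of vectors. An *extension* of it is a function that is 1 on $T$ and 0 on $F$. A *teaching sequence* for $f$ in a class $\mathcal C$ is a pdBf whose only extension in $\mathcal C$ is $f$. Its length is $|T|+|F|$.

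An enumeration algorithm has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last output is polynomial in the input size. It is *output-polynomial* if its total time is polynomial in the input size and the number of outputs [12].

If $x_it_1$ and $\overline x_it_2$ are terms, and $t_1t_2$ contains no opposite literals, then $t_1t_2$ is their *consensus*. A set of terms is *closed* if it contains every consensus of two of its members. The sets $\mathcal A_{k,q}$ are closed for all $n$ exactly when $k\le2$ or $q=0$; in the other cases, there is a consensus with $2k-2>k$ literals. We use the classical consensus theorem in the following form.

**Lemma 2.1** ([17]; see also [4]) *If $\mathcal U$ is closed, then a term $p$ fails to meet $R(\mathcal U)$ if and only if some subterm of $p$ belongs to $\mathcal U$.* □

## 3 Neighboring Decision Lists

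In this section, $\mathcal A$ is arbitrary, and all functions belong to $\mathcal C=\mathcal C_{DL}(\mathcal A)$.

### 3.1 Regions and flips

An item $(t,b)$ is *correct* for $f$ on a set $R$ if $f=b$ on $T(t)\cap R$. It is *usable* if, in addition, $t$ meets $R$. Every nonempty $R$ has a usable item, namely the first item of a list for $f$ whose term meets $R$.

**Definition 3.1** An *$f$-region* is a set $R(\{t_1,\dots,t_j\})$, where $j\geq 0$ and there are values $b_i$ such that each item $(t_i,b_i)$ is correct for $f$ on $R(\{t_1,\dots,t_{i-1}\})$.

Two properties of an $f$-region $R$ will be used repeatedly. First, if $g$ agrees with $f$ outside $R$, then $R$ is also a $g$-region. Second, for any item $(t,b)$, the function that equals $b$ on $T(t)\cap R$ and $f$ elsewhere is in $\mathcal C$. It is represented by $(t_1,b_1),\dots,(t_j,b_j),(t,b)$, followed by a list for $f$.

**Lemma 3.1** *For every vector $v$, there is a least $f$-region $R_f(v)$ containing $v$. An $f$-region $R\ni v$ equals $R_f(v)$ if and only if $v$ satisfies the term of every item usable for $f$ on $R$.*

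**Proof**. Start with $R=\{0,1\}^n$. As long as some usable item $(t,b)$ has $v\notin T(t)$, replace $R$ by $R\setminus T(t)$. After at most $m$ steps, we obtain an $f$-region with the stated property.

Now let $R\ni v$ be any $f$-region with this property, and let $R(\{t_1,\dots,t_j\})\ni v$ be as in Definition 3.1. Suppose that $R\subseteq R(\{t_1,\dots,t_{i-1}\})$. Then $(t_i,b_i)$ is correct on $R$. Since $v\notin T(t_i)$, the term $t_i$ does not meet $R$. By induction, $R\subseteq R(\{t_1,\dots,t_j\})$. □

For $t\in\mathcal A$ and $v\in T(t)$, the *flip* $f^{v,t}\in\mathcal C$ is the function that equals $1-f(v)$ on $T(t)\cap R_f(v)$, and $f$ elsewhere. By Lemma 3.1,

$$v\in\Delta(f,f^{v,t})\subseteq T(t)\cap R\qquad\text{for every $f$-region } R\ni v. \tag{3.1}$$

Call a nonempty set $D$ *elementary* for $f$ if, for some $t\in\mathcal A$, we have $D\subseteq T(t)$ and $D=\Delta(f,f^{v,t})$ for all $v\in D$. Each vector lies in at most $m$ sets that are elementary for $f$.

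**Lemma 3.2** *If $g\ne f$, then $\Delta(f,g)$ contains a set that is elementary for $f$.*

**Proof**. Take $u\in\Delta(f,g)$ and let $R=R_f(u)$. Let $(t,b)$ be usable for $g$ on $R$, and put

$$D=\{v\in T(t)\cap R\mid f(v)\ne b\}\subseteq\Delta(f,g).$$

If $D$ were empty, then $(t,b)$ would be usable for $f$ on $R$. Lemma 3.1 would give $u\in T(t)$, and so $f(u)=b=g(u)$, which is false. Hence $D\neq\emptyset$.

Every $v\in D$ has $R_f(v)\subseteq R$. If this inclusion is proper for some $v$, start again with $v$ in place of $u$. Eventually $R_f(v)=R$ holds for all $v\in D$, and then $D$ is elementary. □

**Definition 3.2** Distinct functions $f$ and $g$ are *neighbors* if there is no $h\in\mathcal C$ with $\emptyset\ne\Delta(f,h)\subsetneq\Delta(f,g)$.

This relation is symmetric, since such an $h$ would satisfy $\Delta(g,h)=\Delta(f,g)\setminus\Delta(f,h)$.

Any distinct $f$ and $g$ are joined by a *straight path*. This is a sequence $f=f_0,f_1,\dots,f_l=g$ in which the sets $\Delta(f,f_i)$ strictly increase and consecutive functions are neighbors. Indeed, a longest sequence with the first property also has the second.

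**Corollary 3.3** *If $f$ and $g$ are neighbors, then there is a term $t\in\mathcal A$ such that $g=f^{v,t}$ for all $v\in\Delta(f,g)$.*

**Proof**. By Definition 3.2, the elementary set given by Lemma 3.2 is all of $\Delta(f,g)$. □

**Example 3.1** In $\mathcal C_{k\text{-}DL}$, the neighbors of the constant function 0 are the $2^n$ minterms. Thus an algorithm with polynomial delay cannot list all neighbors of a function in one step.

### 3.2 Canonical lists

Fix a linear order of the $2m$ items in which $(\top,0)$ and $(\top,1)$ come first. The *canonical list* of $f$ is built as follows. Start with $R=\{0,1\}^n$. While $R\ne\emptyset$, append the first item $(t,b)$ that is usable for $f$ on $R$, and replace $R$ by $R\setminus T(t)$.

This list represents $f$, has at most $m$ items, and ends with the term $\top$. We write $f\prec g$ if the canonical list of $f$ is lexicographically smaller than that of $g$.

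The *witness set* $W(f)$ records why items were rejected. For each $R$ occurring in the construction, and each item $(t,b)$ that is not correct on $R$, it contains the lexicographically first $v\in T(t)\cap R$ with $f(v)\ne b$. Thus $|W(f)|\le2m^2$. The idea is that of the teaching sets in [9] and of order compression schemes [5].

**Lemma 3.4** *If $g\ne f$ agrees with $f$ on $W(f)$, then $f\prec g$. Moreover, every $t\in\mathcal A$ meets $W(f)$.*

**Proof**. Consider the first position at which the two canonical lists differ, and let $R$ be their common region at this position. The item chosen for $g$ meets $R$. It is correct for $f$ on $R$, since otherwise $f$ and $g$ would differ on its witness. It therefore comes after the item chosen for $f$.

For the second statement, observe that one of $(t,0)$ and $(t,1)$ is not correct on $\{0,1\}^n$. □

### 3.3 The length of teaching sequences

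Let $ts(f)$ be the length of a shortest teaching sequence for $f$ in $\mathcal C$. By Example 3.1, it can be $2^n$. The next result shows that this is exceptional.

**Theorem 3.5** *The average of $ts(f)$ over $f\in\mathcal C$ is at most $2m\log_2|\mathcal C|$. For $\mathcal C_{k\text{-}DL}$ with fixed $k$, it is $O(n^{2k}\log n)$.*

**Proof**. Choose one vector from $\Delta(f,g)$ for each neighbor $g$ of $f$. By the existence of straight paths, these vectors distinguish $f$ from every other function. So $ts(f)$ is at most the degree of $f$ in the graph of neighbors.

Every nonempty $\mathcal C'\subseteq\mathcal C$ has a member that is distinguished from the rest of $\mathcal C'$ by at most $\log_2|\mathcal C|$ vectors. To find it, repeatedly choose a vector on which the remaining functions disagree, and keep the smaller side. By Corollary 3.3, this member has at most $m\log_2|\mathcal C|$ neighbors in $\mathcal C'$.

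Deleting such members one at a time shows that the graph has at most $|\mathcal C|\,m\log_2|\mathcal C|$ edges. Finally, $|\mathcal C|\le(2m+1)^m$, and $m=O(n^k)$ for $\mathcal C_{k\text{-}DL}$. □

## 4 Enumeration with Polynomial Delay

### 4.1 Main result of this section

**Theorem 4.1** *Fix $k\geq 1$. Given a pdBf $(T,F)$ and a closed set $\mathcal A$ of terms with at most $k$ literals each, one list for each extension of $(T,F)$ in $\mathcal C_{DL}(\mathcal A)$ can be output with polynomial delay.*

For the rest of this section, $\mathcal A$ is as in the theorem. Closedness is used only in the next two lemmas.

**Lemma 4.2** *Given a list for $f$, a set $\mathcal U\subseteq\mathcal A$, an arbitrary term $p$ and a value $b$, we can find in polynomial time the lexicographically first $v\in T(p)\cap R(\mathcal U)$ with $f(v)=b$, or report that there is none. Hence canonical lists, witness sets and flips are computable in polynomial time.*

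**Proof**. The closure of $\mathcal U$ under consensus is contained in $\mathcal A$, so it is computable in polynomial time. By Lemma 2.1, we can test whether a term meets $R(\mathcal U)$. Fixing variables one by one then gives the first vector of $T(p)\cap R(\mathcal U)$.

To impose $f(v)=b$, apply this to $p\wedge t_i$ and $\mathcal U\cup\{t_1,\dots,t_{i-1}\}$, for each item $(t_i,b)$ in the list for $f$ whose term is compatible with $p$. In particular, we can test whether an item is usable, and so carry out the constructions of Section 3. □

For a set $Z$ of vectors, let $\mathcal U_Z$ be the set of terms in $\mathcal A$ that do not meet $Z$, and put $\langle Z\rangle=R(\mathcal U_Z)$. The second lemma lets us produce a vector in an unknown region from a few vectors known to lie in it. For $k=2$, it expresses the familiar local consistency of relations closed under majority [2].

**Lemma 4.3** *Let $\mathcal U\subseteq\mathcal A$ and $Z\subseteq R(\mathcal U)$. Then $\langle Z\rangle\subseteq R(\mathcal U)$. If $p$ is a term such that every subterm of $p$ in $\mathcal A$ meets $Z$, then $p$ meets $\langle Z\rangle$.*

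**Proof**. The first statement holds because $\mathcal U\subseteq\mathcal U_Z$. A vector satisfying the consensus of two terms satisfies one of them. Since $\mathcal A$ is closed, it follows that $\mathcal U_Z$ is closed. The second statement now follows from Lemma 2.1. □

### 4.2 The algorithm

Let $c=4^k$, which bounds the number of subterms of a term with at most $2k$ literals. The algorithm is shown in Figure 1. All functions are stored as canonical lists.

---

**Algorithm** ENUMERATE

**Input**: A pdBf $(T,F)$ and a closed set $\mathcal A$.

**Output**: The canonical lists of all extensions of $(T,F)$ in $\mathcal C_{DL}(\mathcal A)$.

**Step 1.** Find an extension by the greedy algorithm of [18]. If there is none, halt. Otherwise, put it into a queue and into a dictionary.

**Step 2.** While the queue is not empty, remove a function $h$ from it and output $h$. Put each member of NEXT$(h)$ that is not yet in the dictionary into both the queue and the dictionary.

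**Procedure** NEXT$(h)$

**Step 1.** Let $B(h)$ be the set of functions obtainable from $h$ by at most $c$ operations of the form $g\mapsto g^{v,t}$, where $t\in\mathcal A$ and $v\in W(g)\cap T(t)$.

**Step 2.** Let $Y(h)=T\cup F\cup\bigcup_{g\in B(h)}W(g)$.

**Step 3.** Let $X(h)$ consist of the lexicographically first vectors of all nonempty sets $T(p)\cap\langle Z\rangle$, where $Z\subseteq Y(h)$, $|Z|\le c$, and $p$ is any term with at most $2k$ literals.

**Step 4.** Return all extensions of $(T,F)$ of the form $g^{v,t}$, where $g\in B(h)$, $t\in\mathcal A$ and $v\in X(h)\cap T(t)$.

Figure 1: Enumeration of all extensions over a closed set of terms

---

We have $|B(h)|\le(2m^3+1)^c$. Hence $Y(h)$ and $X(h)$ have polynomial size, and NEXT runs in polynomial time by Lemma 4.2. With a trie as dictionary, the delay is polynomial. Only extensions are output, and none is output twice. It remains to show that none is missed.

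### 4.3 Completeness

**Proof (of Theorem 4.1)**. Let $\mathcal E$ be the set of all extensions, and let $\mathcal O$ be the set of those that are output. Suppose that $\mathcal O\ne\mathcal E$; then $\mathcal O\neq\emptyset$ by Step 1. A straight path between two extensions consists of extensions. Hence some member of $\mathcal O$ has a neighbor in $\mathcal E\setminus\mathcal O$. Let $f$ be the $\prec$-greatest such member. Then

$$\text{if } h\in\mathcal O \text{ and } f\prec h, \text{ every neighbor of } h \text{ in } \mathcal E \text{ belongs to } \mathcal O. \tag{4.1}$$

Call a vector $v$ *found* if there is an $h\in\mathcal O$ with $f\in B(h)$ and $v\in X(h)$. By Step 4 of NEXT,

$$\text{if } v \text{ is found and } f^{v,t}\in\mathcal E, \text{ then } f^{v,t}\in\mathcal O. \tag{4.2}$$

**Lemma 4.4** *If a term $p$ with at most $2k$ literals meets an $f$-region $R$, then $T(p)\cap R$ contains a found vector.*

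**Proof (of Lemma 4.4)**. Write $R=R(\{t_1,\dots,t_j\})$ as in Definition 3.1. We use induction on $j$.

We first note that if $j\ge1$, then

$$T(t)\cap R \text{ contains a found vector, for every } t\in\mathcal A \text{ that meets } R. \tag{4.3}$$

Indeed, a vector in $T(t)\cap R$ falsifies some literal $\ell$ of $t_j$. The term $t\wedge\overline\ell$ has at most $k+1\le2k$ literals and meets $R(\{t_1,\dots,t_{j-1}\})$. The induction hypothesis gives a found vector in this intersection, and that vector lies in $T(t)\cap R$.

Next we construct functions $f=h_0\prec h_1\prec\cdots$ in $\mathcal O$, all of which agree with $f$ outside $R$. Let

$$Y_i=T\cup F\cup W(h_0)\cup\dots\cup W(h_i).$$

A subterm $t\in\mathcal A$ of $p$ is *open* at stage $i$ if it does not meet $R\cap Y_i$. We stop when no subterm is open. If $j=0$, this happens at stage 0, by Lemma 3.4.

Suppose that $t$ is open at stage $i$. As $t$ meets $R$, (4.3) gives a found vector $v\in T(t)\cap R$. Take a straight path

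$$h_i,\ g_1,\ \dots,\ g_l=h_i^{v,t},$$

and put $h_{i+1}=g_1$. The set $R$ is an $h_i$-region. So by (3.1), each of $g_1,\dots,g_l$ differs from $h_i$ only within $T(t)\cap R$, which is disjoint from $Y_i$. These functions are therefore extensions, and by Lemma 3.4 they are all greater than $h_i$.

We check that $h_{i+1}\in\mathcal O$. If $i\ge1$, this is (4.1) applied to $h_i$. If $i=0$, then $g_l=f^{v,t}\in\mathcal O$ by (4.2). Applying (4.1) to $g_l,g_{l-1},\dots,g_2$ in turn gives $g_1\in\mathcal O$.

Since $h_i\prec h_{i+1}$, Lemma 3.4 shows that these two functions differ on some $w\in W(h_{i+1})$. This has two consequences. First, $w\in T(t)\cap R$, so $t$ is not open at any later stage. Second, by Corollary 3.3, $h_i=h_{i+1}^{w,t'}$ for some $t'\in\mathcal A$. Thus $h_i$ is obtained from $h_{i+1}$ by one operation of Step 1 of NEXT.

The construction therefore stops at some stage $i\le c$. For $h=h_i$, we have $h_0,\dots,h_i\in B(h)$, and so $Y_i\subseteq Y(h)$. Choose $Z\subseteq R\cap Y_i$ with $|Z|\le c$ such that every subterm of $p$ in $\mathcal A$ meets $Z$. By Lemma 4.3, the set $T(p)\cap\langle Z\rangle$ is a nonempty subset of $T(p)\cap R$. Its first vector belongs to $X(h)$, and hence is found. ◇

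We now complete the proof of the theorem. Let $g\in\mathcal E\setminus\mathcal O$ be a neighbor of $f$, and let $t$ be the term given by Corollary 3.3. Take $u\in\Delta(f,g)$ and put $R=R_f(u)$. Then $g=1-f(u)$ on $T(t)\cap R$.

Let $(t',b)$ be usable for $f$ on $R$. By Lemma 3.1, $u\in T(t')$, so $f=f(u)$ on $T(t')\cap R$. Consequently,

$$u\in T(t\wedge t')\cap R\subseteq\Delta(f,g).$$

By Lemma 4.4, the set $T(t\wedge t')\cap R$ contains a found vector $v$. Then $g=f^{v,t}$ belongs to $\mathcal O$ by (4.2), a contradiction. □

### 4.4 Consequences

Stopping the algorithm at its second output gives a test of uniqueness.

**Corollary 4.5** *The extensions of a pdBf in $\mathcal C_{2\text{-}DL}$ can be enumerated with polynomial delay, and teaching sequences for $\mathcal C_{2\text{-}DL}$ can be recognized in polynomial time. The same holds for every class covered by Theorem 4.1.* □

The algorithm also yields a teacher whose effort is polynomially related to the best possible.

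**Corollary 4.6** *Given $\mathcal A$ as in Theorem 4.1 and a list for $f\in\mathcal C_{DL}(\mathcal A)$, a teaching sequence for $f$ of length at most $m\cdot ts(f)$ can be computed in time polynomial in the input size and $ts(f)$.*

**Proof**. A teaching sequence contains a vector from every elementary set of $f$. There are thus at most $m\cdot ts(f)$ such sets. Start with the empty sample. While it has an extension $g\ne f$, add a vector from an elementary subset of $\Delta(f,g)$, labeled by $f$. Each round hits a new elementary set.

To find the vector, follow the proof of Lemma 3.2. By Lemma 3.1, a vector $v\in D$ has $R_f(v)\ne R$ exactly if it falsifies a literal of some item usable for $f$ on $R$. Such a $v$ can be sought by Lemma 4.2. Each restart decreases the number of terms in $\mathcal A$ that meet $R$, so there are at most $m$ restarts. □

## 5 Unique Extensions for Larger Terms

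### 5.1 Main result of this section

**Theorem 5.1** *Fix $k\ge3$ and $1\le q\le k$. Deciding whether a pdBf has a unique extension in $\mathcal C^q_{k\text{-}DL}$ is* co-NP*-complete. This holds even if an extension is given as a Horn $k$-decision list.*

The problem is in co-NP. The existence of an extension is decidable in polynomial time, and two different extensions are certified by two lists and a vector.

For hardness, let $\psi=C_1\wedge\dots\wedge C_M$ be a CNF with nonempty clauses in which each variable occurs at most three times. Satisfiability of such CNFs is NP-complete [19]. We construct a Horn $k$-decision list $L$ and a pdBf consistent with it. If $\psi$ is satisfiable, there will be a second extension in $\mathcal C^1_{k\text{-}DL}$. If not, the extension will be unique even in $\mathcal C_{k\text{-}DL}$. This covers all $q$ at once.

The encoding of $\psi$ in (I4) below follows an idea of Gurvich and Khachiyan [11] for monotone formulas. A related hardness result, for maximal satisfiable parts of Horn formulas, is proved in [6]. The main additional task here is to exclude all unintended lists with polynomially many examples.

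### 5.2 The construction

Let $\ell_1,\dots,\ell_N$ be all literals on the variables of $\psi$. The *ordinary* variables of $L$ are:

- $e_1,\dots,e_{k-3}$ (none if $k=3$), $s_1,\dots,s_k$, and $r_1,\dots,r_k$;
- $y_{i,j}$ for $0\le i\le N$ and $1\le j\le4$;
- $a_i,a'_i,c_i$ for $1\le i\le N$;
- $z_0,\dots,z_M$ and $z'_0,\dots,z'_{M-1}$.

The four variables $y_{i,1},\dots,y_{i,4}$ form *row* $i$. We identify a vector with the set of variables that it sets to 1.

An *implication* $[\alpha\beta\to\gamma]$ is the Horn term $e_1\cdots e_{k-3}\,\alpha\beta\overline\gamma$. Thus a vector *satisfies* it when the premises are 1 and $\gamma$ is 0. Its *body* is its set of $k-1$ positive variables, its *head* is $\gamma$, and its *support* is the set of all its $k$ variables. We use the following implications.

- **(I1)** $[y_{i,j}\,y_{i,j+1}\to y_{i+1,j}]$ for all $i,j$, where $i$ is taken modulo $N+1$ and $j$ modulo 4.
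- **(I2)** $[y_{i,1}y_{i,3}\to a_i]$ and $[y_{i,2}y_{i,4}\to a'_i]$, for $1\le i\le N$.
- **(I3)** $[s_1a_i\to y_{0,1}]$, $[s_2a_i\to y_{0,3}]$, $[s_1a'_i\to y_{0,2}]$ and $[s_2a'_i\to y_{0,4}]$, for $1\le i\le N$.
- **(I4)** $[c_ic_{i'}\to z_0]$ for each pair of opposite literals $\ell_i,\ell_{i'}$. Also, for $1\le j\le M$, the implication $[s_3z_{j-1}\to z'_{j-1}]$, and $[z'_{j-1}c_i\to z_j]$ for each $\ell_i\in C_j$.
- **(I5)** $[a_ia'_i\to c_i]$ for $1\le i\le N$, called the *switch* of $\ell_i$.

Inspection of this list shows that

$$\text{the support of an implication contains the body of no other implication.} \tag{5.1}$$

A *blocking term* is a positive term on exactly $k$ ordinary variables that do not form a support. Three blocking terms are special:

$$s=s_1\cdots s_k,\qquad r=r_1\cdots r_k,\qquad \sigma=s_1\cdots s_{k-1}z_M .$$

Let $\mathcal U$ be the set of all implications and blocking terms. Let $R_0=R(\mathcal U)$, viewed as a set of vectors on the ordinary variables.

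Finally, let $\tau_1,\dots,\tau_{2k+3}$ be positive terms on pairwise disjoint sets of $k$ new variables each. We call these the *lock* variables, and write a vector as $(v,d)$, where $v$ is its ordinary part and $d$ its lock part.

The list $L$ consists of the following groups, in this order:

1. the implications (I1)–(I4) and $\sigma$, with value 0;
2. the switches, with value 0;
3. $(s,1)$ and $(r,1)$;
4. all other blocking terms, with value 0;
5. $(\tau_j,\ j\bmod 2)$ for $j=1,\dots,2k+3$, and then $(\top,0)$.

For a set $A$ of ordinary variables, let $Cl(A)$ be the least superset of $A$ that contains the head of every implication whose body it contains.

**Lemma 5.2** *There is a constant $\kappa\ge2k$, depending only on $k$, such that every $A$ with $|A|\le2k$ satisfies the following.*

(a) *Either $|Cl(A)|\le\kappa$, in which case we call $A$* calm, *or $Cl(A)$ contains all variables $e_i$ and $y_{i,j}$.*

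(b) *If $|A\setminus P(r)|\le k$, then $A$ is calm.*

(c) *If $A=P(s)\cup P(t)$ for a term $t$ of group 1, then $A$ is calm.*

(d) *If $A=P(t)$ for a term $t$ of group 4, then $Cl(A)$ satisfies none of $s$, $r$ and $\sigma$.*

**Proof**. The variables $e_i$, $s_i$ and $r_i$ are never heads. If $A$ misses some $e_i$, then $Cl(A)=A$ and all claims hold. So assume that $A$ contains all $e_i$.

(a) If $Cl(A)$ contains a full row, then it contains all rows, by (I1). Suppose it does not. A nonempty proper subset of a row contains fewer cyclically adjacent pairs than elements. Hence a row $i\ne0$ disjoint from $A$ either has no variables in $Cl(A)$, or has fewer than row $i-1$. It follows that at most $3(2k+1)$ rows intersect $Cl(A)$.

This bounds the number of variables $a_i,a'_i$ in $Cl(A)$, and then the number of variables $c_i$. Each $c_i$ occurs in at most four bodies, so the numbers of variables $z_j$ and $z'_j$ are bounded as well.

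(b) Call $a_i,y_{i,1},y_{i,3}$ *odd*, and call $a'_i,y_{i,2},y_{i,4}$ *even*. An implication with an odd head has an odd variable in its body, and likewise for even heads.

Suppose that $Cl(A)$ contains a full row. Then $A$ contains an odd variable. If its only odd variable is $y_{i,j}$, then all odd variables of $Cl(A)$ have the form $y_{i',j}$, so no row is full. If its only odd variable is $a_i$, then both $s_1$ and $s_2$ are needed to obtain variables $y_{i',1}$ and $y_{i',3}$.

Thus $A$ contains two odd variables, or one odd variable together with $s_1$ and $s_2$. The same holds for even variables. So $A$ has at least four variables besides the $e_i$ and $r_i$, which contradicts $|A\setminus P(r)|\le k$.

(c) If $t$ is from (I1), then $Cl(A)$ consists of $A$ and the head of $t$. Otherwise, $A$ has no odd variable or no even variable, so no row is full in $Cl(A)$.

(d) For $s$ and $r$, this holds because their variables are never heads. For $\sigma$, we need only consider $t=s_1\cdots s_{k-1}\alpha$ with $\alpha\ne z_M$. If $\alpha$ is some $c_i$, then $Cl(A)=A$. Otherwise, $Cl(A)$ contains no $c_i$, since a switch needs both an odd and an even variable. In both cases, $z_M\notin Cl(A)$. □

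By adding unused variables to $\psi$, we may assume that $N\geq\kappa$.

For $1\le j\le M$, let $w^j$ consist of

- all $e$-, $s$-, $y$-, $a$- and $a'$-variables,
- the variables $c_i$ with $\ell_i\notin C_j$, and
- the variables $z_i,z'_i$ with $i<j$.

Then $w^j$ satisfies $s$ but not $\sigma$. The only implications it satisfies are the switches of the literals in $C_j$. In particular, $L$ has value 0 on $(w^j,\emptyset)$.

The *sample* $(T,F)$ consists of all $(v,d)$ with $|v|\le\kappa$, together with the vectors $(w^j,\emptyset)$, each labeled by $L$. There are constantly many lock variables, so the sample is computable in polynomial time.

**Lemma 5.3** *If $\psi$ is satisfiable, then $(T,F)$ has two extensions in $\mathcal C^1_{k\text{-}DL}$.*

**Proof**. Fix a satisfying assignment, and move the switches of its false literals to just after $(s,1)$. The function changes exactly on those vectors that satisfy $s$ and a moved switch, but no term now preceding $s$.

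Such a vector exists: take all $e$-, $s$-, $y$-, $a$- and $a'$-variables, and the $c_i$ of the true literals. Every such vector contains all rows, by (I3) and (I1), and so has more than $\kappa$ ordinary variables. It is not one of the $w^j$, because each $w^j$ satisfies the switch of a true literal. Hence the new list agrees with $L$ on the sample. □

### 5.3 The unsatisfiable case

We use the following shrinking property. If $A\subseteq v$ is calm, then $(v\cap Cl(A),d)$ is in the sample for every $d$. Moreover,

$$\begin{array}{l}\text{every term of }\mathcal U\text{ satisfied by } v\cap Cl(A)\text{ is satisfied by } v,\\ \text{and the converse holds for terms } t\in\mathcal U \text{ with } P(t)\subseteq A.\end{array} \tag{5.2}$$

For blocking terms, this is clear. If $v\cap Cl(A)$ satisfies an implication, then its head lies in $Cl(A)$, and hence not in $v$. The converse holds because $A\subseteq v\cap Cl(A)\subseteq v$.

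**Lemma 5.4** *Every $v\in R_0$ has $|v|\le k$. Every term $t\notin\mathcal U$ with at most $k$ literals, all on ordinary variables, meets $R_0$.*

**Proof**. If $v\in R_0$ and $|v|>k$, then all $k$-subsets of $v$ are supports. The body belonging to one of them is then contained in a second one, contrary to (5.1).

Next, (5.1) shows that every support belongs to $R_0$. If $|P(t)|=k$, then $P(t)$ is a support, and it satisfies $t$. If $P(t)$ is the body of an implication, then the support of that implication satisfies $t$, since $t$ is not the implication itself. In the remaining case, $P(t)$ belongs to $R_0$ and satisfies $t$. □

**Lemma 5.5** *Every $k$-decision list $L'$ consistent with the sample has a prefix whose terms belong to $\mathcal U\cup\{\tau_1\}$, such that each $v\notin R_0$ satisfies a term of $\mathcal U$ in this prefix.*

**Proof**. By Lemma 5.4, all vectors $(v,d)$ with $v\in R_0$ are in the sample. Let $t\notin\mathcal U$ be a term with at most $k$ literals. Its ordinary part is not in $\mathcal U$ either, so it is satisfied by some $v\in R_0$.

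Suppose that $t$ is not one of the $\tau_j$. It shares variables with at most $k$ of them. Among $\tau_2,\dots,\tau_{2k+3}$, it therefore avoids one of odd index and one of even index. For either choice of $\tau_j$, let $d$ consist of $P(\tau_j)$ and the positive lock variables of $t$. This gives two vectors $(v,d)$ with different labels that satisfy $t$ but not $\tau_1$.

If $t=\tau_j$ with $j\ge2$, then $d=P(\tau_j)$ and $d=P(\tau_{j-1})\cup P(\tau_j)$ give different labels. For $j\ge3$, neither satisfies $\tau_1$.

None of these vectors satisfies a term of $\mathcal U$. Hence the first item of $L'$ with a term outside $\mathcal U$ is $(\tau_1,1)$, and the first with a term outside $\mathcal U\cup\{\tau_1\}$ is $(\tau_2,0)$. We take the prefix before the latter item.

Now let $v\notin R_0$ satisfy $t\in\mathcal U$, and put $v'=v\cap Cl(P(t))$. By Lemma 5.2(b), both $(v',P(\tau_1))$ and $(v',P(\tau_2))$ are in the sample. They have the same label, since $v'$ satisfies $t$. So $v'$ satisfies a term of $\mathcal U$ in the prefix, for otherwise $L'$ would give them the values 1 and 0. By (5.2), $v$ satisfies this term too. □

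**Lemma 5.6** *If $\psi$ is unsatisfiable, then every $k$-decision list $L'$ consistent with the sample is equivalent to $L$.*

**Proof**. Suppose that $L$ and $L'$ differ on $(v,d)$. Then $v\notin R_0$. Let $(t,b)$ and $(t',b')$ be the first items of $L$ and $L'$ satisfied by $(v,d)$, so that $b\neq b'$. We have $t\in\mathcal U$, and $(t',b')$ lies in the prefix given by Lemma 5.5.

Let $A$ be the set of ordinary variables in $P(t)\cup P(t')$. If $A$ were calm, then by (5.2) the sample vector $(v\cap Cl(A),d)$ would have the same two first items. So $A$ is not calm.

We claim that the item with value 1 has the term $s$. If $b=1$, then $t\in\{s,r\}$. If $b'=1$ and $t'\ne\tau_1$, then $(v\cap Cl(P(t')),d)$ is a sample vector with label 1 whose ordinary part is outside $R_0$. It must satisfy $s$ or $r$. The variables of these terms are never heads, so $t'\in\{s,r\}$. Finally, if one of $t,t'$ were $r$ or $\tau_1$, then $A$ would be calm by Lemma 5.2(b). This proves the claim, and leaves two cases.

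*Case 1:* $(t,b)=(s,1)$. Then $v$ satisfies no implication, so $Cl(A)\subseteq v$. By Lemma 5.2(a), $v$ contains all $e_i$ and all rows. By (I2), (I5) and (I4), it contains $z_M$. Thus $v$ satisfies $\sigma$, which precedes $s$ in $L$, a contradiction.

*Case 2:* $(t',b')=(s,1)$. Then $t$ precedes $s$ in $L$, and by Lemma 5.2(c) it is a switch. Hence $v$ satisfies no term of group 1. By (I3), (I1) and (I2), $v$ contains all $a_i$ and $a'_i$.

Suppose that the set $\{\ell_i\mid c_i\in v\}$ intersects every clause. As $\psi$ is unsatisfiable, this set contains two opposite literals. Then (I4) forces $z_0,\dots,z_M\in v$, so $v$ satisfies $\sigma$, which is impossible. There is therefore a clause $C_j$ such that $c_i\notin v$ for all $\ell_i\in C_j$. Consequently, $v$ satisfies every implication that $w^j$ satisfies.

Let $t^*$ be the first term of $L'$ that is neither an implication nor $\sigma$. It occurs no later than $t'$, so it is a blocking term or $\tau_1$. No term before it is satisfied by $v$. Each possibility for $t^*$ contradicts the sample.

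- If $t^*=s$, then no earlier term is satisfied by $w^j$. So $L'$ has value 1 on $(w^j,\emptyset)$, whose label is 0.

- If $t^*$ is in group 4, consider $Cl(P(t^*))$ and $Cl(P(t^*))\cup P(r)$, with empty lock part. By Lemma 5.2(b) and (d), these are sample vectors with labels 0 and 1. Neither satisfies $\sigma$ or an implication. So both are decided by $t^*$ in $L'$.

- If $t^*$ is $r$ or $\tau_1$, consider the sample vectors whose sets of ones are $P(t^*)$ and $P(t^*)\cup P(t)$. Their labels are 1 and 0. Neither satisfies $\sigma$ or an implication other than $t$, and $t$ does not precede $t^*$ in $L'$. So again both are decided by $t^*$. □

Lemmas 5.3 and 5.6 prove Theorem 5.1. Combining it with Theorem 4.1, we obtain the classification.

**Corollary 5.7** *Assume* P $\neq$ NP, *and fix $k\geq1$ and $0\le q\le k$. The following are equivalent.*

(i) *$\mathcal A_{k,q}$ is closed for all $n$; that is, $k\le2$ or $q=0$.*

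(ii) *The extensions of a pdBf in $\mathcal C^q_{k\text{-}DL}$ can be enumerated with polynomial delay.*

(iii) *They can be enumerated in output-polynomial time.*

(iv) *Teaching sequences for $\mathcal C^q_{k\text{-}DL}$ can be recognized in polynomial time.*

**Proof**. Theorem 4.1 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is immediate. For (iii) $\Rightarrow$ (iv), run the algorithm for the time allowed for a single output, and accept if it halts with exactly one output. Theorem 5.1 gives (iv) $\Rightarrow$ (i). □

## 6 Conclusion

We have determined, for every $k$, the complexity of enumerating the $k$-decision list extensions of a pdBf and of deciding whether the extension is unique. Polynomial delay, which [7] established for $k=1$, extends to $k=2$ and, unless P = NP, no further. Among the classes $\mathcal C^q_{k\text{-}DL}$, closure under consensus is exactly what makes these problems tractable.

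Some questions remain. Our algorithm keeps all its outputs in memory, and we do not know whether polynomial delay for 2-decision lists is possible in polynomial space. A delay bound of practical degree would also be desirable. Finally, our classification leaves out other natural sets of terms that are not closed. A simple open case consists of the terms with at most two literals in which all literals have the same sign.
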